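# No More Bias Out Than In: The Limits of Fair Learning from Prejudiced Data Alone

Claude

*Autonomous unpublished manuscript*

## Abstract

Kallus & Zhou (2018) showed that a classifier adjusted for fairness on censored data can remain unfair on the target population. Their remedy requires benchmark data on that population. We determine how much can be done without such data when the censoring follows a logistic policy with unknown group intercepts and unknown shared slopes. We ask that the classifier's inequity of opportunity exceed that of the logging policy by at most $\delta$, whatever the policy was. When the positive training examples are Gaussian, we construct classifiers with $\delta=0$ and find the exact optimal ROC curve. If one group has the smallest covariance, the guarantee costs no more than equalized odds on the training data. When features are continuous and bounded, we prove that $\delta=0$ generically rules out every informative classifier, and that the best advantage over guessing is of exact order $\log\log(1/\delta)/\log(1/\delta)$. For binary features, group-specific slopes, or nonparametric censoring, it falls to order $\delta$.

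## 1. Introduction

A lender learns who repays only among the applicants it approved, and the police learn who is innocent only among the people they stopped. Kallus & Zhou (2018), henceforth KZ, showed that equalizing error rates on such data can leave *residual unfairness* against the group that the earlier policy disadvantaged. They called this "bias in, bias out."

KZ describe two ways to escape it. If inclusion depends on the protected attribute alone, no correction is needed (their Prop. 7). If benchmark data on the target population is available, the training data can be reweighted (their Prop. 6). They also observe that censoring usually depends on covariates and that benchmark data is rare. The typical case is therefore left open.

That case can look hopeless, since without a benchmark the target true positive rates are not identified. But fairness only compares these rates across groups. If a classifier's rates respond to censoring in the same way in every group, the comparison can be controlled while the rates stay unknown. We study how far this idea goes in a logistic model like KZ's loan example. Our contributions are as follows:

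- We characterize the classifiers that are never more unfair than the unknown logging policy. They pass on only a fraction of its inequity, whereas the usual adjustment can create inequity where there was none.
- For Gaussian data, we find the exact ROC region of these classifiers. Post-processing the Bayes-optimal score generally cannot reach any informative point of it.
- For bounded continuous features, we give a construction and a matching lower bound over all classifiers. The lower bound holds for each generic pair of group distributions, not only for a worst case.
- We show in three neighboring settings that nothing beats, by more than a constant factor, diluting a classifier with a coin flip.

## 2. Problem Setting

Each individual has covariates $X\in\mathbb R^d$, a protected class $A\in[m]$, and a label $Y\in\{0,1\}$, where $Y=1$ is favorable. The logging policy $Z\in\{0,1\}$ determines inclusion in the training data. The target is the whole population. The learner knows the distribution of $X,A,Y\mid Z=1$ and has no data on anyone else, not even their number.

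A classifier is a collection of measurable maps $h_a:\mathbb R^d\to[0,1]$. It outputs $\hat Y=1$ with probability $h_A(X)$, using independent randomness. Let $\sigma(t)=1/(1+e^{-t})$.

**Assumption 1** (Logistic outcomes and logging). $Z\perp\!\!\!\perp Y\mid X,A$, and
$$\mathbb P(Y=1\mid X,A)=\sigma(\beta^\top X+\alpha_A),\qquad \mathbb P(Z=1\mid X,A)=\sigma(\gamma^\top X+c_A).$$
Here $\beta\ne0$. The logging parameters $c\in\mathbb R^m$ and $\gamma\in\Gamma=[-G,G]^d$ are unknown, and $G\ge\|\beta\|_\infty$.

The intercepts $c_a$ allow any amount of direct prejudice. The slopes $\gamma$ allow discrimination through proxies and need not resemble $\beta$.

Let $P_a$ be the distribution of $X\mid Y=1,A=a,Z=1$, with expectation $\mathbb E_a$. We assume that $M_a(\gamma)=\mathbb E_a[e^{-\gamma^\top X}]$ is finite on $\mathbb R^d$. Every $(\gamma,c)$ is then consistent with the training data: it corresponds to the population obtained by reweighting the training distribution by $1+e^{-\gamma^\top x-c_a}$. We call this population, together with its logging policy, a *compatible world*.

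Define the *response function* of a classifier in group $a$ as
$$\varphi_a(\gamma)=\frac{\mathbb E_a[h_a(X)e^{-\gamma^\top X}]}{M_a(\gamma)}.$$
It is real analytic. By Bayes' rule, the training true positive rate (TPR) is $\varphi_a(0)$ and the training false positive rate (FPR) is $\varphi_a(\beta)$. Among the excluded ($Z=0$), these rates are $\varphi_a(\gamma)$ and $\varphi_a(\beta+\gamma)$. Hence, with $q_a=\mathbb P(Z=1\mid Y=1,A=a)$,
$$\mathbb P(\hat Y=1\mid Y=1,A=a)=q_a\varphi_a(0)+(1-q_a)\varphi_a(\gamma),\qquad q_a=\frac1{1+e^{-c_a}M_a(\gamma)}.\tag{1}$$

We measure informativeness by the *advantage* $J_a=\varphi_a(0)-\varphi_a(\beta)$, which is TPR minus FPR in training. The world with $\gamma=0$ is always compatible, so an upper limit on $J_a$ also limits the advantage that can be guaranteed on the target.

## 3. Related Work

**Fairness with Selective Labels.** Many remedies use information on the excluded population. These include KZ's reweighting, robust training with unlabeled target data (Rezaei et al., 2021), outcome imputation and partial identification (Coston et al., 2021; Liu et al., 2026), and data gathered over repeated deployments (Valdrighi et al., 2026). We use no such information.

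**Fairness without Target Data.** The guarantees we know of are of three kinds. The first concerns shifts that preserve the law of $X\mid Y,A$, so that error rates do not move (KZ, Prop. 7; Blum & Stangl, 2020; Asiaee & Aryan, 2026). The second uses causal structure to find stable features or to bound the disparity (Singh et al., 2021; Zhu et al., 2023). The third bounds or optimizes the worst disparity over a set of shifts (Mandal et al., 2020; Chen et al., 2022). Chen et al. also show that TPR minus FPR governs the sensitivity of demographic parity to label shift, which parallels our Prop. 2(ii). In our setting every feature may shift and the error rates do move. We are not aware of an earlier exact guarantee or sharp accuracy trade-off for it.

**Similar Tests and Analytic Tools.** The link between logistic models and exponential tilts is classical (Anderson, 1972). Wijsman (1958) and Linnik (1968) used Laplace transforms to construct, or rule out, tests that are insensitive to a nuisance parameter. Our arguments are in that tradition. Our Gaussian construction is a garbling of normal experiments (Hansen & Torgersen, 1974), and the converse uses a Lipschitz property familiar from randomized smoothing (Salman et al., 2019). For bounded features we borrow the measure dual to polynomial approximation of $|t|$ (as in Cai & Low, 2011), the $\bar\partial$ approach to corona problems (Hörmander, 1967), and the contour weight of Newman (1980).

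## 4. Excess Unfairness: When Bias Out Exceeds Bias In

Following KZ, the inequity of opportunity of a decision $W$ on the target population is
$$\epsilon_{a,b}(W)=\mathbb P(W=1\mid Y=1,A=a)-\mathbb P(W=1\mid Y=1,A=b).$$
We regard $\epsilon_{a,b}(Z)=q_a-q_b$ as the bias in and $\epsilon_{a,b}(\hat Y)$ as the bias out.

**An Illustrative Example: A Fair Lender.** Let $d=1$, $\beta=\gamma=1$, $c=0$, and $P_a=N(s_a^2/2,s_a^2)$, with $s_1=1$ and $s_2=3$. Then $M_a(1)=1$, so $q_1=q_2=1/2$. The historical lender is group-blind and satisfies equal opportunity. Now apply the adjustment of Hardt et al. (2016), choosing thresholds with training TPR $\Phi(z)$ in both groups, where $\Phi$ is the standard normal CDF. By eq. (1),
$$\epsilon_{1,2}(\hat Y)=\tfrac12\big(\Phi(z-1)-\Phi(z-3)\big)>0.$$
At $z=1$ the gap is 24 percentage points, although no bias went in.

**Definition 1** (Excess unfairness). The excess unfairness of $h$ is
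$$U(h)=\sup_{\text{compatible worlds}}\ \max_{a,b}\ \big(|\epsilon_{a,b}(\hat Y)|-|\epsilon_{a,b}(Z)|\big).$$
The best advantage at tolerance $\delta$ is $J^*(\delta)=\sup\{\min_aJ_a:U(h)\le\delta\}$.

**Proposition 1.** *$U(h)=\max_{a,b}\sup_{\gamma\in\Gamma}|\varphi_a(\gamma)-\varphi_b(\gamma)|$. The value is unchanged if Def. 1 is restricted to worlds whose logging policy satisfies equal opportunity.*

So our lower bounds will apply even to a learner who asks only that a fair logging policy lead to a nearly fair classifier.

**Proposition 2** (Inheritance of bias).

*(i) If $U(h)=0$, all groups have the same response function $\varphi$ on $\mathbb R^d$. The classifier satisfies equalized odds both given $Z=1$ and given $Z=0$, and in every compatible world*
$$\epsilon_{a,b}(\hat Y)=\big(\varphi(0)-\varphi(\gamma)\big)\,\epsilon_{a,b}(Z).$$

*(ii) For every classifier, $a\neq b$, and $t\in(0,1)$, some compatible world with $\gamma=\beta$ has $|\epsilon_{a,b}(Z)|=t$ and $|\epsilon_{a,b}(\hat Y)|\ge t\,|J_a+J_b|/2$.*

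Part (ii) says that "bias in, bias out" cannot be abolished: an informative classifier may always inherit the logging policy's bias, scaled by its own advantage. By part (i), a classifier with no excess unfairness inherits exactly that amount when $\gamma=\beta$. It remains to see whether informative classifiers of this kind exist.

## 5. Eliminating Excess Unfairness without Benchmark Data

Suppose $P_a=N(\mu_a,\Sigma_a)$ with $\Sigma_a\succ0$. This is a condition on the training data and can be checked there. Let
$$V=\{v:v^\top\Sigma_a^{-1}v\le1\ \ \forall a\},\qquad D=\max_{v\in V}v^\top\beta.$$
For $v\in V$, $z\in\mathbb R$, and an independent $\xi\sim N(0,1)$, consider
$$\hat Y=\mathbb I\Big[z+v^\top\Sigma_A^{-1}(X-\mu_A)+\sqrt{1-v^\top\Sigma_A^{-1}v}\ \xi>0\Big].\tag{2}$$

**Proposition 3** (Exact ROC region).

*(i) The classifier in eq. (2) has $\varphi_a(\gamma)=\Phi(z-v^\top\gamma)$ for all $a$ and all $\gamma\in\mathbb R^d$. In particular, $U(h)=0$.*

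*(ii) A pair of training rates in $(0,1)^2$ is attained by some classifier with $U(h)=0$ if and only if*
$$|\Phi^{-1}(\mathrm{TPR})-\Phi^{-1}(\mathrm{FPR})|\le D.$$

*(iii) Suppose $\Sigma_a\beta$ and $\Sigma_b\beta$ are linearly independent for some $a,b$. Then every classifier with $U(h)=0$ that depends only on $A$ and the Bayes-optimal score has zero advantage, even if it is randomized.*

For comparison, ordinary equalized odds on the training data allows the same region with $D$ replaced by $D_0=\min_a(\beta^\top\Sigma_a\beta)^{1/2}$. Suppose one group has $\Sigma_a\preceq\Sigma_b$ for all $b$, as always happens when $d=1$. Then $v=\Sigma_a\beta/D_0$ lies in $V$, so $D=D_0$. Protection against every logging policy in the model then costs nothing beyond equalized odds.

The cost can be large when the groups vary along different features. If $\Sigma_1=\mathrm{diag}(1,s^2)$, $\Sigma_2=\mathrm{diag}(s^2,1)$, and $\beta=(1,1)$, then $D\le2s$ while $D_0\ge1$.

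Part (iii) shows that one must leave the class of derived classifiers that KZ analyze. For $\Sigma_1=I$, $\Sigma_2=\mathrm{diag}(1,2)$, and $\beta=(1,1)$, the guarantee is free, yet no informative post-processing of the Bayes score has it.

Exact guarantees are not confined to Gaussian training data.

**Proposition 4.** *Suppose each $P_a$ has a density proportional to a finite mixture of nondegenerate Gaussians times finitely many factors of the form $\sigma(w^\top x+w_0)$. Then $J^*(0)>0$.*

This covers any Gaussian-mixture population after logistic censoring. For instance, take KZ's loan example with the coefficient vector $(1,-1)$ in both classes. The classifier in the proof has no excess unfairness and advantage above $0.28$.

## 6. A Sharp Limit for Bounded Features

Now let $P_a$ have density $p_a$ on $[0,1]^d$. A simple way to get $U(h)\le\delta$ is to follow a good classifier with probability $\delta$ and otherwise flip a coin. This gives advantage of order $\delta$. One can do exponentially better. Write
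$$\ell(\delta)=\frac{\log\log(1/\delta)}{\log(1/\delta)}.$$

**Proposition 5** (Construction). *Suppose $\kappa\le p_a\le1/\kappa$ on $[0,1]^d$ for all $a$, where $\kappa>0$. There are $c_0,\delta_0>0$, depending only on $\kappa$, $G$, and $\|\beta\|_\infty$, such that $J^*(\delta)\ge c_0\ell(\delta)$ for $0<\delta<\delta_0$.*

This needs no smoothness, and the constants do not depend on the number of groups. We next show that the rate cannot be improved, even for smooth densities. For $j\in[d]$ define a weighted marginal and its transform:
$$p_{a,j}(t)=\int p_a(x)\,e^{-\sum_{i<j}\beta_ix_i}\,dx_{-j}\Big|_{x_j=t},\qquad m_{a,j}(z)=\int_0^1e^{-zt}p_{a,j}(t)\,dt.$$

**Definition 2** (Generic pair). Strictly positive $C^1$ densities $p_a,p_b$ on $[0,1]^d$ are *generic* if for every $j$:

- (G1) $p_{a,j}(0)\,p_{b,j}(1)\ne p_{a,j}(1)\,p_{b,j}(0)$;
- (G2) $m_{a,j}$ and $m_{b,j}$ have no common complex zero.

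For example, $p_a=1$ and $p_b\propto e^x$ on $[0,1]$ are generic. Their transforms vanish at $2\pi in$ and $1+2\pi in$, respectively, for integers $n\neq0$.

**Proposition 6** (Lower bound).

*(i) Suppose $p_a,p_b$ are generic. There are $C,\delta_0>0$ such that, for $0<\delta<\delta_0$, every classifier with $U(h)\le\delta$ has $|J_a|,|J_b|\le C\ell(\delta)$. In particular, $U(h)=0$ forces $J_a=J_b=0$.*

*(ii) For any strictly positive $C^1$ densities $p_a,p_b$ and almost every $\tau\in\mathbb R^d$, the densities $p_a$ and $p_be^{-\tau^\top x}/M_b(\tau)$ are generic.*

*(iii) Condition (G2) cannot be dropped. If $d=1$, $m=2$, and strictly positive $C^1$ densities violate (G2), then $J^*(0)>0$.*

For two groups with any generic densities, Props. 5 and 6 give
$$J^*(\delta)=\Theta\!\left(\frac{\log\log(1/\delta)}{\log(1/\delta)}\right)\qquad\text{as }\delta\to0.$$
Every informative classifier is thus unfair in some world whose logging policy was fair. However, the unavoidable excess at a small advantage $J$ is only $\exp(-\Theta(J^{-1}\log J^{-1}))$.

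### 6.1. When Dilution Is Optimal

These gains rely both on the form of the logging policy and on having continuous features. In parts (i) and (ii) below, $U$ is taken over the modified set of worlds.

**Proposition 7.** *Fix groups $a\neq b$. In each of the following cases there is a constant $C$ such that $|J_a|\le C\,U(h)$ for every classifier.*

*(i) Each group may have its own logging slope in $\Gamma$.*

*(ii) The logging policy is $\sigma(r(X)+c_A)$ for an arbitrary shared function with $|r|\le\log2$, the features are bounded, and $P_a\ne P_b$.*

*(iii) Assumption 1 holds, $P_a\ne P_b$ both have support $\{0,1\}^d$, and the features cannot be split into two independent blocks under $P_a$.*

Case (iii) bears on KZ's study of Stop, Question, and Frisk, which relies on indicator covariates. In these three cases a useful guarantee needs further assumptions or outside information, such as the census data that KZ use.

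## 7. Conclusion

We have determined how far residual unfairness can be controlled from censored data alone under logistic logging. Some inheritance of bias is unavoidable. Unfairness beyond that of the logging policy can be removed entirely for Gaussian data, is superexponentially small in $1/J$ for bounded continuous features, and is proportional to $J$ for binary features.

Our results are at the population level, and the constants in Prop. 6 depend on the densities. The classifiers randomize and use the protected attribute, as derived classifiers do. The assumption of shared slopes cannot be tested on censored data, so it must come from knowledge of how past decisions were made.

## A. Omitted Proofs

We use three classical facts about polynomials of degree at most $k$, where $k\geq1$ (Bernstein, 1914; DeVore & Lorentz, 1993).

- **(F1)** Their best uniform approximation error for $|t|$ on $[-1,1]$ is at least a positive constant times $1/k$.
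- **(F2)** On a fixed interval, they approximate any function with $L$-Lipschitz derivative to within $O(L/k^2)$ (Jackson's theorem).
- **(F3)** Such a polynomial $S$ satisfies $|S(z)|\le(3R/G)^k\max_{[-G,G]}|S|$ for complex $|z|\le R$ and $R\ge G$ (the Bernstein–Walsh inequality).

*Proof of Prop. 1.* By eq. (1),
$$\begin{aligned}\epsilon_{a,b}(\hat Y)={}&(q_a-q_b)\big(\varphi_a(0)-\varphi_a(\gamma)\big)\\&+q_b\big(\varphi_a(0)-\varphi_b(0)\big)+(1-q_b)\big(\varphi_a(\gamma)-\varphi_b(\gamma)\big).\end{aligned}\tag{3}$$
The first term is at most $|\epsilon_{a,b}(Z)|$ in absolute value, and $0\in\Gamma$. This gives the upper bound on $U$. Conversely, for any $\gamma$ we can choose the intercepts so that all $q_a$ equal a given $q\in(0,1)$. Then $\epsilon_{a,b}(Z)=0$, and $\epsilon_{a,b}(\hat Y)\to\varphi_a(\gamma)-\varphi_b(\gamma)$ as $q\to0$. □

*Proof of Prop. 2.* (i) By Prop. 1 the response functions agree on $\Gamma$, and by analyticity they agree everywhere. Evaluating at $0,\beta,\gamma,\beta+\gamma$ gives equalized odds. Eq. (3) gives the identity.

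(ii) When $\gamma=\beta$, the target TPR is $\varphi_a(0)-(1-q_a)J_a$. Choose $q,q'\in(0,1)$ with $q-q'=t$. In the worlds with $(q_a,q_b)=(q,q')$ and $(q',q)$, the values of $\epsilon_{a,b}(\hat Y)$ differ by $t(J_a+J_b)$. One of them is therefore at least half of this in absolute value. □

*Proof of Prop. 3.* Tilting $P_a$ by $e^{-\gamma^\top x}$ gives $N(\mu_a-\Sigma_a\gamma,\Sigma_a)$.

(i) Under this law, the statistic in eq. (2) is $N(z-v^\top\gamma,1)$ in every group.

(ii) As $v$ ranges over $V$, the value $v^\top\beta$ ranges over $[-D,D]$. So part (i) gives sufficiency.

For necessity, let $\varphi$ be the common response function. The tilted laws are mutually absolutely continuous and $\varphi(0)\in(0,1)$. Hence $\varphi\in(0,1)$ everywhere, and $u=\Phi^{-1}\circ\varphi$ is smooth. In group $a$, the tilts by $\gamma$ and $\gamma+w$ are at Mahalanobis distance $(w^\top\Sigma_aw)^{1/2}$. Applying the Neyman–Pearson lemma to $h_a$ in both directions gives
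$$|u(\gamma+w)-u(\gamma)|\le(w^\top\Sigma_aw)^{1/2}\qquad\text{for all }\gamma,w.$$
Thus $\nabla u^\top\Sigma_a^{-1}\nabla u\le1$. This holds for every $a$, so $\nabla u\in V$ everywhere. Therefore $|u(0)-u(\beta)|\le\int_0^1|\beta^\top\nabla u(t\beta)|\,dt\le D$.

(iii) If $h_a$ depends only on $\beta^\top x$, then $\varphi_a$ depends only on $\beta^\top\Sigma_a\gamma$. So $\nabla\varphi$ is a multiple of both $\Sigma_a\beta$ and $\Sigma_b\beta$, and must vanish. □

*Proof of Prop. 4.* Choose $v$ small, with $0<\beta^\top v<\pi$ and $|w^\top v|<\pi$ for every logistic factor. Then $\zeta\mapsto p_a(x+\zeta v)$ is holomorphic near the strip $|\mathrm{Im}\,\zeta|\le1$.

For $|s|\le1$, replacing $x$ by $x+isv$ multiplies the modulus of a Gaussian density with covariance $\Sigma$ by at most $e^{v^\top\Sigma^{-1}v/2}$. It multiplies that of a logistic factor by at most $1/\cos(w^\top v/2)$, since $|1+e^{-t-i\theta}|\ge(1+e^{-t})\cos(\theta/2)$. So $|p_a(x+isv)|\le Kp_a(x)$ for one constant $K$ and all $a,x$. Hence
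$$h_a(x)=\frac12-\frac{\mathrm{Im}\big[e^{-i\beta^\top v/2}p_a(x+iv)\big]}{2Kp_a(x)}\in[0,1].$$
Gaussian decay lets us shift the contour along $v$, which gives $\int e^{-\gamma^\top x}p_a(x+iv)\,dx=e^{i\gamma^\top v}M_a(\gamma)$. Therefore
$$\varphi_a(\gamma)=\frac12-\frac{\sin(\gamma^\top v-\beta^\top v/2)}{2K}$$
in every group. So $U(h)=0$ and $J_a=\sin(\beta^\top v/2)/K>0$.

In the loan example, $p_a$ is proportional to a Gaussian density with identity covariance times $\sigma(\beta^\top x)^2$. Taking $v=0.45\beta$ gives $K=e^{0.2025}/\cos^2(0.45)$ and $J_a>0.28$. □

*Proof of Prop. 5.* Convolving every $p_a$ with the same signed measure multiplies every $M_a$ by the same function, but it pushes mass outside the cube. We therefore use two measures with almost the same transform, one moving mass right and the other left.

Relabel coordinates so that $|\beta_1|=\|\beta\|_\infty$. Let $e_k$ be the uniform distance on $[-\frac12,\frac12]$ from $t_+=\max(t,0)$ to the polynomials of degree at most $k$. By (F1), $e_k=\Omega(1/k)$. By the Hahn–Banach and Riesz theorems, some signed measure $\mu$ on this interval has total variation 1, annihilates these polynomials, and satisfies $\int t_+\,d\mu=e_k$.

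Let $\nu_+$ be the restriction of $\mu$ to $(0,\frac12]$, plus an atom at 0 that makes its total mass zero. Let $\nu_-=\nu_+-\mu$, which is supported on $[-\frac12,0]$. Both have total variation at most 2. Split $p_a=p_a^L+p_a^R$ according to whether $x_1\le\frac12$, and extend both parts by zero. With $\mathbf e_1$ the first unit vector, set
$$f_a(x)=\int p_a^L(x-t\mathbf e_1)\,d\nu_+(t)+\int p_a^R(x-t\mathbf e_1)\,d\nu_-(t).$$
This function is supported on the cube and bounded by $4/\kappa$. With $\lambda=\mathrm{sign}(\beta_1)\kappa^2/8$, it follows that $h_a=\frac12+\lambda f_a/p_a$ takes values in $[0,1]$.

Write $\hat\nu(u)=\int e^{-ut}d\nu(t)$. By Fubini's theorem,
$$\varphi_a(\gamma)=\tfrac12+\lambda\big(\hat\nu_+(\gamma_1)-\theta_a(\gamma)\hat\mu(\gamma_1)\big),\qquad\theta_a(\gamma)=\frac{\int p_a^Re^{-\gamma^\top x}dx}{M_a(\gamma)}\in[0,1].$$
For $|u|\le G$, Taylor's theorem gives
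$$|\hat\mu(u)|\le r_k:=\frac{e^{G/2}(G/2)^{k+1}}{(k+1)!}.$$
By Prop. 1, $U(h)\le r_k$. Moreover,
$$\hat\nu_+(u)=\int(e^{-ut_+}-1)\,d\mu=-ue_k+\int(e^{-ut_+}-1+ut_+)\,d\mu.$$
The last integrand has a Lipschitz derivative, so by (F2) its integral is $O(k^{-2})$. Thus
$$J_a=\lambda\big(\beta_1e_k+O(k^{-2})+O(r_k)\big)=\Omega(1/k)$$
for large $k$. Finally, $r_k\le\delta$ for some $k=\Theta(1/\ell(\delta))$. □

*Proof of Prop. 6(i).* Fix $j$, and restrict the response functions to the line $(\beta_1,\dots,\beta_{j-1},s,0,\dots,0)$. This line lies in $\Gamma$ for $|s|\le G$. We show that on it
$$|\varphi_a(s)-\varphi_a(s')|\le C\ell(\delta)\qquad\text{for }s,s'\in[-G,G],\tag{4}$$
and likewise for $b$. Taking $s=0$ and $s'=\beta_j$ and summing over $j$ then bounds $|J_a|$ and $|J_b|$. The case $U(h)=0$ follows by letting $\delta\to0$. Throughout, $C$ denotes constants independent of $h$ and $\delta$.

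Drop the index $j$, so that $p_a$ and $m_a$ denote the weighted marginal and its transform. On the line, $\varphi_a=F_a/m_a$, where $F_a(z)=\int_0^1e^{-zt}f_a(t)\,dt$ for some $0\le f_a\le p_a$. The same holds for $b$. The plan is to merge these two ratios into one function that is almost holomorphic on a large disc, and then apply a Cauchy estimate.

Let $k$ be the largest integer with $k^{-2k}\ge\delta$, so that $k=\Theta(1/\ell(\delta))$. Let $R=k/(6e^2)$. For small $\delta$ we have $R\ge\max(1,2G)$.

*Step 1: The denominators are never both small.* Let $E(z)=\max(1,e^{-\mathrm{Re}\,z})$ and $N=|m_a|^2+|m_b|^2$. Directly from the integrals,
$$|m_a|,\,|m_a'|\le CE(z),\qquad|F_a|\le\frac{CE(z)}{1+|\mathrm{Re}\,z|},\tag{5}$$
and likewise for $b$. Integration by parts gives
$$z\,m_a(z)=p_a(0)-p_a(1)e^{-z}+\int_0^1p_a'(t)e^{-zt}dt.$$
The last term is $o(E(z))$ uniformly as $|z|\to\infty$. To see this, approximate $p_a'$ in $L^1$ by a $C^1$ function and integrate by parts again.

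By (G1), the vector of the two groups' boundary terms is an invertible linear image of $(1,e^{-z})$. Its norm is therefore at least $E(z)/C$. This proves, for large $|z|$,
$$\sqrt{N(z)}\ge\frac{E(z)}{C(1+|z|)}.\tag{6}$$
By (G2) and compactness, eq. (6) holds for all $z$.

*Step 2: Agreement on an interval extends to a disc.* Let $H=F_am_b-F_bm_a$. By Prop. 1, $|H|\le C\delta$ on $[-G,G]$. Also, $H$ is the Laplace transform of a signed measure on $[0,2]$ with total variation at most $C$. Its $n$th Taylor coefficient is therefore at most $C2^n/n!\le C(2e/n)^n$ in modulus. So its Taylor polynomial $S$ of degree $k$ satisfies
$$|H(z)-S(z)|\le C(2er/k)^k\qquad\text{for }|z|\le r\le R.$$
Use this with $r=G$, then apply (F3), and then use it with $r=R$. For $|z|\le R$ and large $k$ we obtain
$$|H(z)|\le C\big[(3R/G)^k\delta+(6eR/k)^k+(2eR/k)^k\big]\le Ce^{-k}.\tag{7}$$

*Step 3: Merging the ratios.* Define the smooth function
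$$\psi=\frac{F_a\overline{m_a}+F_b\overline{m_b}}{N}.$$
On the real axis it is a convex combination of $\varphi_a$ and $\varphi_b$. So on $[-G,G]$ it lies in $[0,1]$ and is within $\delta$ of each. By Cauchy–Schwarz and eqs. (5) and (6),
$$|\psi(z)|\le C\,\frac{1+|z|}{1+|\mathrm{Re}\,z|}.\tag{8}$$
Direct differentiation gives
$$\bar\partial\psi=\frac{H\cdot\overline{(m_a'm_b-m_am_b')}}{N^2}.$$
By eqs. (5)–(7) and $E\ge1$, we have $|\bar\partial\psi|\le CR^4e^{-k}$ on $|z|\le R$.

*Step 4: A Cauchy estimate.* Let $g(z)=(1+z^2/R^2)\psi(z)$. On $|z|=R$ we have $|1+z^2/R^2|=2|\mathrm{Re}\,z|/R$, so eq. (8) gives $|g|\le C$ there. Inside the disc, $|\bar\partial g|\le2|\bar\partial\psi|$. For $s\in[-G,G]$, the Cauchy–Pompeiu formula states that
$$g(s)=\frac1{2\pi i}\oint_{|z|=R}\frac{g(z)}{z-s}\,dz-\frac1\pi\iint_{|z|<R}\frac{\bar\partial g(z)}{z-s}\,dx\,dy.$$
The area term is $O(R^5e^{-k})$. The contour terms at $s$ and $s'$ differ by at most $CR|s-s'|/(R-G)^2=O(1/R)$. Finally, $|g(s)-\psi(s)|\le G^2/R^2$. Hence
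$$|\varphi_a(s)-\varphi_a(s')|\le C\big(R^{-1}+R^5e^{-k}+\delta\big)\le C/k,$$
and the same holds for $b$. This is eq. (4). □

*Proof of Prop. 6(ii).* Fix $j$ and all coordinates of $\tau$ except $\tau_j$. Up to a constant, the tilted marginal is $e^{-\tau_jt}r(t)$ for a fixed positive function $r$. Its transform is $\hat r(z+\tau_j)$. Condition (G1) fails for only one value of $\tau_j$. Condition (G2) fails only if $\tau_j$ is the difference between a zero of $\hat r$ and a zero of $m_{a,j}$, and there are countably many such differences. The set of bad $\tau$ is measurable, being the union of a closed set and a projection of a closed subset of $\mathbb R^d\times\mathbb C$. By Fubini's theorem it is null. Take the union over $j$. □

*Proof of Prop. 6(iii).* Let $z_0$ be a common zero. It is not real, because the transforms are positive on $\mathbb R$. For each group put $f_a(t)=e^{z_0t}\int_0^te^{-z_0s}p_a(s)\,ds$. Then $f_a(0)=f_a(1)=0$ and $f_a'=z_0f_a+p_a$, so the transform of $f_a$ is $M_a(\gamma)/(\gamma-z_0)$.

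For small complex $\lambda$, the maps $h_a=\frac12+\mathrm{Re}(\lambda f_a)/p_a$ define a classifier. Both groups have response function $\frac12+\mathrm{Re}\frac{\lambda}{\gamma-z_0}$. The advantage is $-\mathrm{Re}\frac{\lambda\beta}{z_0(\beta-z_0)}$, which is positive for a suitable phase of $\lambda$. □

*Proof of Prop. 7.* As in Prop. 1, letting $q_a=q_b\to0$ shows that $U=U(h)$ is at least the TPR gap among the excluded, for any admissible slopes or function $r$.

(i) We have $|\varphi_a(\gamma)-\varphi_b(0)|\le U$ for both $\gamma=0$ and $\gamma=\beta$. So $|J_a|\le2U$.

(ii) Let $\rho_a=\varphi_a(0)$ and $\Lambda_a(u)=\mathbb E_a[(h_a-\rho_a)u]$, and likewise for $b$. For a function $u$ with $|u|\le1$, take $e^{-r}=1+tu$ with $t\in\{0,\pm\frac12\}$. The TPR among the excluded is $\rho_a+t\Lambda_a(u)/(1+t\mathbb E_au)$. Subtracting the gap at $t=0$ from the gap at $t=\pm\frac12$ and clearing denominators gives
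$$|\Lambda_a(u)(1+t\mathbb E_bu)-\Lambda_b(u)(1+t\mathbb E_au)|\le9U\qquad\text{for }t=\pm\tfrac12.$$
Hence $|\Lambda_a(u)-\Lambda_b(u)|\le9U$ and $|\Lambda_a(u)\mathbb E_bu-\Lambda_b(u)\mathbb E_au|\le18U$. Writing $\Delta(u)=\mathbb E_bu-\mathbb E_au$, we get $|\Lambda_a(u)\Delta(u)|\le27U$.

Let $u_1$ and $u_2$ attain the norms of $\Lambda_a$ and $\Delta$ over $|u|\le1$. At one of $u_1$, $u_2$, and $(u_1+u_2)/2$, both functionals have absolute value at least a third of their norms. Therefore
$$\mathbb E_a|h_a-\rho_a|\cdot\|\Delta\|\le243\,U.$$
Here $\|\Delta\|>0$ because $P_a\ne P_b$. Since $J_a=-\mathbb E_a[(h_a-\rho_a)e^{-\beta^\top X}]/M_a(\beta)$ and $X$ is bounded, the claim follows.

(iii) Allow $h_a,h_b$ to be arbitrary real functions on $\{0,1\}^d$. In the variables $e^{-\gamma_j}$, both $M_a$ and $F_a=\varphi_aM_a$ are polynomials of degree at most one in each variable, and $M_a$ has degree exactly one in each. Any two factors of $M_a$ involve disjoint variables, so a nontrivial factorization would split the features into independent blocks. Thus $M_a$ is irreducible. It does not divide $M_b$, since the quotient would be constant and then $P_a=P_b$.

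Suppose $\varphi_a=\varphi_b$ on $\Gamma$. Then $F_aM_b=F_bM_a$, so $M_a$ divides $F_a$, again with constant quotient. It follows that $h_a$ and $h_b$ equal the same constant, and so $J_a=0$. The linear functional $J_a$ therefore vanishes on the kernel of the seminorm $\sup_\Gamma|\varphi_a-\varphi_b|$. In finite dimension it is then bounded by a multiple of that seminorm, and Prop. 1 completes the proof. □
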